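# A short proof and a correction of the Koller–Parr bound for approximate value determination

Claude

*Autonomous unpublished manuscript*

## Abstract

Koller and Parr (1999) state, without proof, a convergence rate and an error bound for value determination when the projection is weighted by a relative approximation to the stationary distribution. Their theorem is false as printed: two-state processes violate both the rate and the bound. We give a short, self-contained proof of a corrected theorem for finite mixing processes, whose error constant is best possible. Let $\gamma$ be the discount factor and $\kappa\le\gamma$ the contraction rate under exact weights. We recover the printed theorem, with its original hypotheses and constants, whenever $\sqrt{1-\kappa^2}+\sqrt{\gamma^2-\kappa^2}\le2\kappa$. This includes $\kappa\ge1/\sqrt2$ and $\kappa=\gamma\ge1/\sqrt5$. For every other pair $(\kappa,\gamma)$, we construct a process and weights for which it fails.

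## 1 Introduction

The value function of a large Markov process is often approximated by a linear combination of a few basis functions. One way to find the coefficients is to alternate dynamic programming with least-squares projection. If the projection is weighted by the stationary distribution, the iteration converges, and its error is within a constant factor of the smallest error that the basis allows [Tsitsiklis and Van Roy, 1997; Van Roy, 1998].

In a factored process, the stationary distribution is usually too large to store. Koller and Parr [1999] (KP below) therefore project with approximate weights. Their main result, Theorem 4.1, says that the guarantee survives a small relative error in these weights. They print no proof, and we know of none published since.

No proof of the full statement is possible, because it is false. We prove it for exactly those discount factors and contraction rates at which it is always true, and we give a corrected statement that also applies at the others.

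Our argument rests on one observation. At a fixed point, the Bellman residual is orthogonal to the basis under the approximate weights. Under the true weights, it therefore misses orthogonality by only a small angle. The error differs from the residual by a discounted term, which contributes a second angle. Adding the two angles gives the bound. The proof uses only the Pythagorean theorem and the Jensen, Cauchy–Schwarz and triangle inequalities. It does not assume the result for exact weights, which it contains as a special case.

Section 2 states the claim and refutes it. Section 3 contains the entire proof of the positive results. Section 4 shows that the restriction we impose is necessary.

## 2 Preliminaries

Consider a mixing Markov process with finite state set $S$, transition matrix $P$, reward $R$ and discount factor $0<\gamma<1$. Let $\rho^*$ be its stationary distribution. We take $\rho^*$ to be positive, discarding any transient states, since the distances below ignore them. The *dynamic programming operator* is $\mathcal TV=R+\gamma PV$, and the value function $V^*$ is its fixed point. Fix a linear subspace $\mathcal V\subseteq\mathbb R^S$. No factored structure is needed.

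For a positive distribution $\rho$, write
$$(f\bullet g)_\rho=\sum_s\rho(s)f(s)g(s),\qquad \|f\|_\rho^2=(f\bullet f)_\rho ,$$
and let $\Pi_\rho$ be the orthogonal projection onto $\mathcal V$ for this dot product. We omit the subscript when the weights are $\rho^*$, and we split each function as
$$f_\parallel=\Pi f,\qquad f_\perp=f-\Pi f .$$

Jensen's inequality and stationarity give $\|Pf\|^2\le\sum_s\rho^*(s)(Pf^2)(s)=\|f\|^2$. A *contraction rate* of $\Pi\mathcal T$ is a number $\kappa\le\gamma$ such that $\|\Pi\mathcal TV-\Pi\mathcal TV'\|\le\kappa\|V-V'\|$ for all $V,V'\in\mathbb R^S$. Thus, for every $f$,
$$\|\gamma Pf\|\le\gamma\|f\|,\qquad \|(\gamma Pf)_\parallel\|\le\kappa\|f\|. \tag{1}$$
The choice $\kappa=\gamma$ is always valid, and it is the only choice when $\mathcal V$ contains the constants. Our upper bounds hold for any valid $\kappa$. Our counterexamples use the least one.

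The approximate weights form a distribution $\rho$ with
$$(1-\epsilon)\rho(s)\le\rho^*(s)\le(1+\epsilon)\rho(s)\quad\text{for all }s, \tag{2}$$
where $0\le\epsilon<1$. Put $r=(1+\epsilon)/(1-\epsilon)$ and $\hat\kappa=\kappa r$. In this notation, Theorem 4.1 of KP reads as follows.

**The KP claim:** *If (2) holds and $\hat\kappa<1$, then $\Pi_\rho\mathcal T$ contracts $\|\cdot\|_\rho$ at rate $\hat\kappa$, and its unique fixed point $\hat V$ satisfies*
$$\|V^*-\hat V\|\le\frac{1}{\sqrt{1-\hat\kappa^2}}\,\|V^*-\Pi V^*\|. \tag{3}$$

KP's formula for their distance $d_\rho$ has no square root. We read $d_\rho$ as the norm distance, as in the exact-weights theorem that they quote. Our first example refutes the claim under either reading.

**Example 2.1:** Take two states, with all transition probabilities $1/2$, so that $\rho^*=(1/2,1/2)$. Let $\rho=(3/5,2/5)$, which satisfies (2) with $\epsilon=1/4$. Let $\mathcal V$ be the constants, $R=(1,-1)$ and $\gamma=1/10$. Then $\kappa=1/10$ and $\hat\kappa=1/6$.

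Since $PR=0$, we have $V^*=R$ and $\|V^*-\Pi V^*\|=1$. The fixed point is the constant $w$ that solves $w=1/5+w/10$, namely $w=2/9$. Hence
$$\|V^*-\hat V\|^2=\frac{85}{81}>\frac{36}{35}=\frac1{1-\hat\kappa^2},$$
and (3) fails. With squared distances, the claim would bound $85/81$ by at most $\sqrt{36/35}$, so it fails again. ∎

**Example 2.2:** Keep the same transitions and weights, take any $\gamma$, and let $\mathcal V$ be spanned by $(1,-1)$. Then $\Pi P=0$, so $\kappa=\hat\kappa=0$. However, $\Pi_\rho P(1,1)=\frac15(1,-1)\ne0$, so $\Pi_\rho\mathcal T$ does not contract at rate $\hat\kappa$. ∎

## 3 Value determination with approximate weights

We first state the corrected theorem. Define
$$\lambda(a)=a\sqrt{1-\epsilon^2}+\epsilon\sqrt{\gamma^2-a^2},\qquad \lambda=\max_{0\le a\le\kappa}\lambda(a).$$
By Cauchy–Schwarz, $\lambda\le\gamma$, with equality when $\kappa=\gamma$.

**Theorem 3.1:** *Assume (2), and let $\kappa$ be a contraction rate of $\Pi\mathcal T$.*

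*(a) The operator $\Pi_\rho\mathcal T$ is Lipschitz in $\|\cdot\|_\rho$ with constant $\sqrt{\kappa^2+(r-1)\gamma^2}$.*

*(b) If $\lambda^2+\epsilon^2<1$, then $\Pi_\rho\mathcal T$ has a unique fixed point $\hat V$, and*
$$\|V^*-\hat V\|\le\frac{\|V^*-\Pi V^*\|}{\cos(\arcsin\epsilon+\arcsin\lambda)}. \tag{4}$$

**Proof:** (a) Let $f=V-V'$ and $g=\gamma Pf=\mathcal TV-\mathcal TV'$. By (2), every function $v$ satisfies $\|v\|^2\le(1+\epsilon)\|v\|_\rho^2\le r\|v\|^2$. Also, $\|g-\Pi_\rho g\|\ge\|g_\perp\|$. The Pythagorean theorem and (1) now give
$$\begin{aligned}
(1+\epsilon)\|\Pi_\rho g\|_\rho^2&=(1+\epsilon)\big(\|g\|_\rho^2-\|g-\Pi_\rho g\|_\rho^2\big)\\
&\le r\|g\|^2-\|g_\perp\|^2=\|g_\parallel\|^2+(r-1)\|g\|^2\\
&\le\big(\kappa^2+(r-1)\gamma^2\big)(1+\epsilon)\|f\|_\rho^2 .
\end{aligned}$$

(b) Let $\hat V$ be any fixed point. Put $e=V^*-\hat V$, $g=\gamma Pe$ and $\beta=\arcsin\epsilon$. The residual $u=\mathcal T\hat V-\hat V=e-g$ is $\rho$-orthogonal to $\mathcal V$. By (2), $|\rho^*-(1-\epsilon^2)\rho|\le\epsilon\rho^*$ at every state. Hence
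$$\|u_\parallel\|^2=(u\bullet u_\parallel)-(1-\epsilon^2)(u\bullet u_\parallel)_\rho\le\epsilon\,\|u\|\,\|u_\parallel\|.$$
So $\|u_\parallel\|\le\|u\|\sin\beta$, or equivalently $\|u_\parallel\|\cos\beta\le\|u_\perp\|\sin\beta$. Apply the triangle inequality to each component of $u=e-g$, and then use (1):
$$\|e_\parallel\|\cos\beta-\|e_\perp\|\sin\beta\;\le\;\|g_\parallel\|\cos\beta+\|g_\perp\|\sin\beta\;\le\;\lambda\|e\|.$$
If $e=0$, then (4) is trivial. Otherwise, write $\|e_\perp\|=\|e\|\cos\theta$ with $0\le\theta\le\pi/2$. The last display says that $\sin(\theta-\beta)\le\lambda$, so $\theta\le\beta+\arcsin\lambda<\pi/2$. Since $e_\perp=V^*-\Pi V^*$, this is (4).

Finally, for $R=0$, the bound (4) shows that $0$ is the only fixed point. Thus $I-\gamma\Pi_\rho P$ is invertible, and there is exactly one fixed point for every $R$. ∎

To obtain the printed statement, we need only compare constants.

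**Corollary 3.2:** *The KP claim holds as printed whenever*
$$\sqrt{1-\kappa^2}+\sqrt{\gamma^2-\kappa^2}\le2\kappa. \tag{5}$$
*In particular, it holds if $\kappa\ge1/\sqrt2$, or if $\kappa=\gamma\ge1/\sqrt5$.*

**Proof:** Put $B=\sqrt{\gamma^2-\kappa^2}$. Since $B\le\sqrt{1-\kappa^2}$, condition (5) gives $B\le\kappa$, that is, $\gamma^2\le2\kappa^2$. Hence
$$\kappa^2+(r-1)\gamma^2\le(2r-1)\kappa^2\le\hat\kappa^2,$$
and part (a) gives the stated rate.

For $0\le a\le\kappa$, we have $\sqrt{\gamma^2-a^2}\le\sqrt{\kappa^2-a^2}+B$, so Cauchy–Schwarz gives $\lambda\le\kappa+\epsilon B$. Therefore
$$\begin{aligned}
\sin(\arcsin\hat\kappa-\arcsin\epsilon)&=\hat\kappa\sqrt{1-\epsilon^2}-\epsilon\sqrt{1-\hat\kappa^2}\\
&\ge\kappa(1+\epsilon)^2-\epsilon\sqrt{1-\kappa^2}\\
&\ge\kappa+\epsilon B\ge\lambda,
\end{aligned}$$
where we used $\sqrt{1-\epsilon^2}\ge1-\epsilon^2$, $\hat\kappa\ge\kappa$ and (5). Thus $\arcsin\epsilon+\arcsin\lambda\le\arcsin\hat\kappa<\pi/2$. Part (b) applies, and (4) implies (3). Both special cases satisfy (5) by substitution. ∎

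The case $\kappa=\gamma$ covers every basis that contains a constant function, and it has a simple repair at every discount factor. Here KP's hypothesis $\gamma r<1$ implies $\gamma+\epsilon<1$, so both parts of Theorem 3.1 apply. The iteration contracts at rate $\gamma\sqrt r\le\hat\kappa$, and
$$\|V^*-\hat V\|\le\frac{\|V^*-\Pi V^*\|}{\sqrt{(1-\gamma^2)(1-\epsilon^2)}-\gamma\epsilon}. \tag{6}$$

## 4 Worst-case processes

We now show that neither the constant in (4) nor condition (5) can be improved. We use a process that consumes a random string one symbol at a time.

**Proposition 4.1:** *Let $0<\gamma<1$, $0\le\epsilon<1$ and $0\le a\le\gamma$, with $a\ne\gamma\sqrt{(1-\epsilon)/2}$. Suppose that $\theta=\arcsin\epsilon+\arcsin\lambda(a)$ is less than $\pi/2$. For every $n\ge2$, there are a finite mixing process, a one-dimensional $\mathcal V$, and weights satisfying (2), such that the least contraction rate of $\Pi\mathcal T$ is $a$, and $\Pi_\rho\mathcal T$ has a fixed point $\hat V$ with*
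$$\frac{\|V^*-\hat V\|}{\|V^*-\Pi V^*\|}=\frac1{\sqrt{1-(1-1/n)\sin^2\theta}} .$$

**Proof:** We begin with three unit vectors in the plane, with coordinates indexed by $z=+1,-1$ in that order. Let $U(t)=(\cos t,\sin t)$, $\beta=\arcsin\epsilon$, $\omega=\pi/4-\beta/2$ and $\psi=\arccos(a/\gamma)$. Put
$$H=U(\omega),\qquad G=U(\omega+\psi),\qquad E=U(\omega+\theta-\pi/2).$$
Then $H_z=\sqrt{(1+\epsilon z)/2}$ and $U(\omega+\beta)_z=\sqrt{(1-\epsilon z)/2}$, so
$$\frac{H_z}{1+\epsilon z}=\frac{U(\omega+\beta)_z}{\cos\beta}.$$
Since $\sin(\theta-\beta)=\lambda(a)=\gamma\cos(\psi-\beta)$, we obtain
$$\sum_zH_zG_z=\frac a\gamma,\qquad \sum_zH_zE_z=\sin\theta,\qquad \sum_z\frac{H_z(E_z-\gamma G_z)}{1+\epsilon z}=0. \tag{7}$$
A coordinate of $G$ vanishes only if $\omega+\psi=\pi/2$, which corresponds to the excluded value of $a$.

The states are the strings over $\{+1,-1\}$ of length at most $n$. At a nonempty string, the process deletes the first symbol. At the empty string $\emptyset$, it stays put with probability $1-\delta$, where $0<\delta<1$. Otherwise it draws a string of length $n$ whose symbols are independent, with $z$ having probability $G_z^2$. The process is irreducible and aperiodic. With $c=\delta/(1+n\delta)$, its stationary distribution is
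$$\rho^*(\emptyset)=\frac1{1+n\delta},\qquad \rho^*(x)=c\prod_iG_{x_i}^2\quad(x\ne\emptyset).$$
For $x\neq\emptyset$, set $\rho(x)=\rho^*(x)/(1+\epsilon x_1)$, and give the remaining mass to $\emptyset$. If $\epsilon=0$, then $\rho=\rho^*$. If $\epsilon>0$, then (2) holds for small $\delta$, because $\rho(\emptyset)$ and $\rho^*(\emptyset)$ both tend to $1$ as $\delta\to0$.

Define
$$V^*(\emptyset)=0,\qquad V^*(x)=\prod_i\frac{E_{x_i}}{G_{x_i}}\quad(x\ne\emptyset),$$
and choose the reward $R=V^*-\gamma PV^*$. Each nonzero length contributes $c$ to $\|V^*\|^2$, so $\|V^*\|^2=nc$.

Let $y$ range over strings of lengths $1,\dots,n-1$, and put $M=\sum_y\rho^*(y)V^*(y)^2=(n-1)c$. Let $\mathcal V$ be spanned by the function
$$h(zy)=\frac{H_z}{G_z}V^*(y),$$
extended by zero to strings of length $0$ or $1$. We have $\rho^*(zy)=G_z^2\rho^*(y)$ and $(Pf)(zy)=f(y)$. Summing separately over $z$ and $y$, and using (7), gives
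$$\|h\|^2=M,\qquad (h\bullet V^*)=M\sin\theta,\qquad (h\bullet R)_\rho=0,$$
$$(h\bullet\gamma Pf)=a\sum_y\rho^*(y)V^*(y)f(y).$$
By the last identity and Cauchy–Schwarz, the maximum of $\|\gamma\Pi Pf\|$ over $\|f\|=1$ is exactly $a$. The third identity shows that $\hat V=0$ is a fixed point. The first two give $\|V^*-\Pi V^*\|^2=nc-M\sin^2\theta$, from which the stated ratio follows. ∎

**Corollary 4.2:** *Fix $0<\gamma<1$ and $0\le\kappa\le\gamma$.*

*(a) For each $\epsilon$ with $\lambda^2+\epsilon^2<1$, no smaller constant than that in (4) is valid for all instances that admit the contraction rate $\kappa$.*

*(b) The KP claim holds for every $\epsilon$ and every instance with parameters $(\kappa,\gamma)$ if and only if (5) holds. This remains true if $\kappa$ is required to be the least contraction rate.*

**Proof:** (a) In Proposition 4.1, let $a\in[0,\kappa]$ approach a maximizer of $\lambda(a)$ while avoiding the one excluded value, which is positive. Then let $n\to\infty$.

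(b) Sufficiency is Corollary 3.2. Suppose that (5) fails, and take $a=\kappa$. As $\epsilon\to0$,
$$\sin\theta=\kappa+\epsilon\Big(\sqrt{1-\kappa^2}+\sqrt{\gamma^2-\kappa^2}\Big)+O(\epsilon^2),\qquad \hat\kappa=\kappa+2\kappa\epsilon+O(\epsilon^2).$$
For all sufficiently small $\epsilon>0$, the proposition therefore applies and $\hat\kappa<\sin\theta<1$. For large $n$, its fixed point violates (3). ∎

## 5 Discussion and conclusions

We have determined the pairs $(\kappa,\gamma)$ for which the KP theorem is always true, and have proved it for all of them. The corrected error constant is optimal. We make no such claim for the rate in Theorem 3.1(a).

The closest earlier proof is the one for exact weights. Our use of Jensen's inequality follows Tsitsiklis and Van Roy [1997], and at $\epsilon=0$ our argument reduces to the Pythagorean argument behind the bound that KP quote from Van Roy [1998].

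The natural way to extend that proof is to change norms. One shows that $\mathcal T$ contracts $\|\cdot\|_\rho$ at rate $\gamma\sqrt r$, applies the exact-weights argument in that norm, and converts back. Van der Laan and Kallus [2026, Appendix C.4] use such a comparison to obtain contraction under approximate occupancy weights. In our setting, this route gives the error constant $\sqrt{r/(1-\gamma^2r)}$. It makes no use of $\kappa<\gamma$, and for $\kappa=\gamma$ it yields (3) for all $\epsilon$ only when $\gamma\ge1/\sqrt2$. Our error proof stays in the stationary norm and needs no contraction property of $\Pi_\rho\mathcal T$. For $\kappa=\gamma=0.9$ and $\epsilon=0.05$, the printed constant is about $9.76$, the change of norms gives $3.25$, and (6) gives $2.56$.

Other work bounds the error under general weights using more information about the instance. Kolter [2011] restricts the weights to a convex set determined by the process and the basis. Yu and Bertsekas [2010], Scherrer [2010] and Amortila *et al.* [2023] give bounds in terms of matrices formed from the transitions and the basis. The constant in (4) depends only on $\kappa$, $\gamma$ and $\epsilon$.

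Two further ideas are borrowed. Our estimate on the residual is a form of the classical Kantorovich–Wielandt bound on the angle through which a positive matrix can turn a vector, and adding such angles is the basic device of operator trigonometry [Gustafson, 1968]. In Section 4, we spread mass evenly over products of different lengths so that removing one factor changes little. This is adapted from the state-exchange construction of Leung *et al.* [2013] in quantum information.
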